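# Feature Learning Consistency Is Governed by the Neuron Count with One Hidden Layer and by the Parameter Count with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the features of a neural network be learned once the sample size $n$ exceeds its number of neurons, even if $n$ is far below its number of parameters? We answer this question for networks with bounded spectral norms and Gaussian inputs in dimension $d$. Features are measured by the average gradient outer product, in operator norm. The answer depends on depth.

With one hidden layer of any width, $n\gg d$ is necessary and sufficient. The minimax rate is $\sqrt{d/n}$ for tanh and sigmoid, and $\{(d/n)\log(en/d)\}^{1/3}$ for ReLU. A network fitted by norm-constrained least squares is consistent at this sample size, although no method predicts consistently until $n$ is of order $d^2$.

With two hidden layers, there are ReLU networks with $O(d)$ neurons and one dominant feature whose responses are indistinguishable from pure noise when $n=o(d^2)$. This is sharp up to a logarithm at every fixed depth. The proof shows that a deterministic network can imitate a stochastic network in total variation until the sample size reaches its parameter count.

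## 1 Introduction

A fully connected network of fixed depth with about $d$ units per layer has order $d$ neurons and order $d^2$ parameters. Practical sample sizes often lie between these numbers. Kim, Sun and Liang (2026) call a deep neural network (DNN) *sublinearly structured* if it has $o(n)$ neurons, inputs included. They observe that standard image classifiers are of this kind, and propose that such networks learn their features consistently in operator norm, even when over-parameterized.

Their theorem is conditional. Among other things, it assumes that the parameters lie in a Euclidean ball, that the population likelihood has a well-separated maximizer, and that an EM-type map contracts. This leaves the underlying statistical question open: *is the sample size needed for feature learning set by the neurons or by the parameters?*

We study networks whose weight matrices have bounded spectral norms. This is the scale of the usual random initialization, and it allows Frobenius norms of order $\sqrt d$. We assume no identifiability, separation, contraction or low-dimensional structure.

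Radhakrishnan et al. (2024) describe the features of a network $f$ by two matrices: the first-layer matrix $W_1^\top W_1$, and the average gradient outer product

$$G(f)=\mathbb E[\nabla f(X)\nabla f(X)^\top].$$

A short argument shows that the first already costs as many samples as there are parameters with one hidden layer (Proposition 1). We therefore concentrate on $G(f)$, which depends only on the function. For ReLU networks of width $O(d)$, the required sample sizes are as follows.

| Hidden layers | Feature learning | Prediction |
|---|---|---|
| one | $d$ | between $d^2$ and $d^2\log d$ |
| two or more | between $d^2$ and $d^2\log d$ | between $d^2$ and $d^2\log d$ |

The same separation holds for tanh and sigmoid, up to logarithms, at spectral norms of order $\log d$.

The positive result comes from differentiation. The coefficients of $f(x)=\sum_ja_j\Psi(w_j\cdot x+b_j)$ can have $\ell_1$-norm of order $\sqrt d$, which makes $f$ hard to learn. Its derivative in a unit direction $v$ has coefficients $a_j(w_j\cdot v)$, whose $\ell_1$-norm is bounded.

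The negative result comes from pseudo-randomness. A wide layer can compute a function of the input that no test distinguishes from fresh noise. A second hidden layer can then use this function as a one-time pad to conceal a feature.

**Related Works.** Gradient outer products have long been used for dimension reduction (Samarov, 1993; Hristache et al., 2001; Trivedi et al., 2014). High-dimensional results on feature learning mostly concern multi-index targets, which depend on a few projections; see Montanari and Wang (2026). The closest result to our upper bounds is that of Zhu et al. (2026). They show that the gradient outer product of a kernel ridge fit recovers the index space before that fit predicts well. Our targets need not be low-dimensional, we estimate the whole matrix, and prediction is impossible for every method. Prediction is well understood under $\ell_1$ constraints (Barron, 1993; Bach, 2017). Under spectral constraints, the $d^2$ scale appears in Daniely and Granot (2019).

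The idea that the unlearned part of a wide random network acts as Gaussian noise is not new. Cui et al. (2023) conjectured it for deep networks. Camilli et al. (2025) proved it at the level of mutual information per observation, for $n=o(d^{3/2})$. Barbier et al. (2025) and Nguyen and Barbier (2026) study the scale $n\asymp d^2$ by non-rigorous methods. Theorem 1 below concerns specially designed blocks of neurons, but it holds in total variation and reaches the parameter count. The blocks are inspired by the link functions of high generative exponent in Damian et al. (2024).

Earlier depth separations concern approximation (Eldan and Shamir, 2016) or the advantage of a deeper learner (Parkinson et al., 2024). Here the learner is unrestricted, and the depth of the target determines the cost of its features.

## 2 DNNs and Their Stochastic Counterparts

A DNN with $h$ hidden layers and scalar output is given by

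$$z_1=W_1x+b_1,\qquad z_l=W_l\Psi(z_{l-1})+b_l\quad(2\le l\le h+1),\qquad f(x)=z_{h+1}.$$

The following assumption is in force throughout.

**Assumption 1.** (i) The dataset $D_n$ consists of $n$ independent copies of $(X,Y)$, where $X\sim N(0,I_d)$, $Y=f(X)+e$, and $e\sim N(0,1)$ is independent of $X$. (ii) The activation $\Psi$ is ReLU, tanh or sigmoid.

For $K\ge1$, let $\mathcal F_h(K)$ be the class of networks with $\|W_l\|_{\rm op}\le K$ for all $l$ and $|\mathbb Ef(X)|\le K$. The widths are arbitrary. Every member is $K^{h+1}$-Lipschitz.

*Notation.* We write $a_n\prec b_n$ for $a_n/b_n\to0$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(N(0,I_d))$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The Hermite polynomials are $\mathrm{He}_j$. Positive constants $c,C$ are absolute unless stated otherwise.

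A stochastic neural network, or StoNet (Liang, Sun and Liang, 2022), adds independent Gaussian noise to its pre-activations. With $k$ noisy units, its response has the form

$$Y=F(X,\xi)+e,\qquad \xi\sim N(0,I_k).\tag{1}$$

Those authors relate StoNets to DNNs by letting the noise vanish. We keep the noise at a fixed level and generate it with extra neurons, arranged in blocks of the following kind.

**Lemma 1.** For each activation there is a bounded even function $\psi:\mathbb R\to\mathbb R$, computed by a finite one-hidden-layer network, such that $\mathbb E\psi(Z)=0$, $\mathbb E\psi(Z)^2=1$, and

$$\mathbb E[\psi(Z)\mathrm{He}_2(Z)]=\mathbb E[\psi(Z)\mathrm{He}_4(Z)]=\mathbb E[\psi(Z)^2\mathrm{He}_2(Z)]=0.$$

Fix such a $\psi$. Write $x=(x',x'')$ with $x''\in\mathbb R^p$, and let $m\le p$ be even. Draw independent uniform unit vectors $w_{ij}\in\mathbb R^p$ once, and set

$$\zeta_i(x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\psi(w_{ij}\cdot x''),\qquad i=1,\dots,k.\tag{2}$$

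We compare three laws.

- $P_n$ is the law of $D_n$ for the deterministic target $f(x)=F(x,\zeta(x))$, averaged over the $w_{ij}$.
- $Q_*$ is the law of one observation when each $w_{ij}\cdot X''$ in (2) is replaced by a fresh standard normal variable.
- $Q$ is the law of one observation from (1).

**Theorem 1 (DNNs imitate StoNets).** Let $F(x,z)$ be measurable and four times continuously differentiable in $z$. Suppose that $|\partial_{z_i}^jF|\le A^j$ for $1\le j\le4$ and all $i$, where $1\le A\le\sqrt m$.

(i) For every $n$,

$$\mathrm{TV}(P_n,Q_*^{\otimes n})\le CkA^3\sqrt{\frac n{mp}}.$$

(ii) If $F$ is bounded, then $\mathrm{KL}(Q_*\|Q)\le Ck^2A^8/m^2$, and hence $\mathrm{TV}(P_n,Q^{\otimes n})\le CkA^4\sqrt n/m$. Here $C$ depends only on $\sup|F|$.

For fixed $k$ and $A$ and for $m\asymp p\asymp d$, no test separates the two models when $n\prec d^2$. One consequence is that shallow networks cannot be predicted at such sample sizes.

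**Corollary 1.** If $K\ge C$, $d\ge C$ and $n\le cd^2$, then

$$\inf_{\hat f}\sup_{f\in\mathcal F_1(K)}\mathbb E\|\hat f-f\|^2\ge\frac12.$$

The bound already holds for networks with width at most $Cd$ and biases bounded by $C$.

All proofs are given in the Appendix.

## 3 Feature Learning Consistency

### 3.1 Features Defined by Weights

Kim, Sun and Liang (2026) take features to be eigenvectors of $W_l^\top W_l$. A sublinear structure and an eigengap do not suffice to estimate them.

**Proposition 1.** For every even $m\le d/2$ there is a random network in $\mathcal F_1(2)$ of width $m$ with the following properties. The nonzero eigenvalues of $W_1^\top W_1$ are $2,1,\dots,1$. If $u$ is its leading eigenvector, every unit-vector estimator $\hat u$ satisfies

$$\mathbb E|\hat u\cdot u|\le\frac1{\sqrt2}+\sqrt{\frac{2n}{md}+\frac2d}.$$

This does not contradict their conditional theorem, but it shows that conditions beyond the architecture are needed. The proof also works for uniform inputs on $[0,1]^d$.

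From now on, an estimator $\hat G$ is called *feature-learning consistent* on a class $\mathcal F$ if

$$\sup_{f\in\mathcal F}\mathbb E\|\hat G-G(f)\|_{\rm op}\to0.$$

By the Weyl and Davis–Kahan inequalities, this gives consistency of all eigenvalues, and of every eigenspace separated by a fixed gap.

### 3.2 One Hidden Layer

For $|v|=1$, $|w|\le K$ and $b\in\mathbb R$, define the linear functionals

$$T_{v,w,b}(g)=\mathbb E[\Psi'(w\cdot X+b)\,\partial_vg(X)].$$

They are indexed by only $2d+1$ numbers, yet they control the feature matrix.

**Lemma 2.** For $f,g\in\mathcal F_1(K)$,

$$\|G(f)-G(g)\|_{\rm op}\le2K^2\sup_{v,w,b}|T_{v,w,b}(f-g)|.$$

It is therefore enough to find a network that matches these functionals, even if it is far from $f$ in $L^2$.

**Theorem 2 (Minimax rates).** Let $K\ge3$ and $n\ge d\ge C$. Put

$$r_n=\sqrt{\frac dn}\quad\text{for tanh and sigmoid},\qquad r_n=\Big(\frac dn\log\frac{en}d\Big)^{1/3}\quad\text{for ReLU}.$$

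Then

$$c\,r_n\le\inf_{\hat G}\sup_{f\in\mathcal F_1(K)}\mathbb E\|\hat G-G(f)\|_{\rm op}\le CK^7r_n.$$

The lower bound already holds for networks with at most three hidden neurons and biases bounded by one.

The estimator behind Theorem 2 is a minimum-distance estimator in the style of Yatracos (1985). For consistency alone, an ordinary fit suffices. Consider the ReLU networks

$$g(x)=a_0+\sum_{j=1}^Ma_j(w_j\cdot x+b_j)_+,\qquad\sum_{j=1}^M(a_j^2+|w_j|^2)\le2B.\tag{3}$$

This is the constrained form of weight decay. Let $\hat f$ minimize the mean squared training error over (3), up to $1/n$.

**Theorem 3 (Feature learning by least squares).** Let the targets $f=f_n$ be $L$-Lipschitz with $|\mathbb Ef|\le L$, for a fixed $L$. Suppose that

$$B\to\infty,\qquad B^8\big(\sqrt{d/n}+1/M\big)\to0.$$

(i) The fit has no spurious features: $G(\hat f)\preceq G(f)+o_p(1)I_d$.

(ii) If $f\in\mathcal F_1(K)$ for a fixed $K$, with any of the three activations, then $\|G(\hat f)-G(f)\|_{\rm op}\stackrel p\to0$.

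Whenever $d\prec n$, one may take $B=(n/d)^{1/20}$ and any width $M\ge\sqrt{n/d}$. Thus the fitted network learns the features throughout the range $d\prec n\prec d^2$, where Corollary 1 rules out uniformly consistent prediction.

### 3.3 Two or More Hidden Layers

Part (i) of Theorem 3 applies at every depth. The next theorem shows that part (ii) cannot be extended to two hidden layers by any estimator.

**Theorem 4 (Hidden features).** Let $m$ be even with $C\le m\le d/2$. Put $\ell=1$ for ReLU and $\ell=\log m$ for tanh and sigmoid. There are a random network $f\in\mathcal F_2(C\ell)$ and a random unit vector $v$ with the following properties.

(i) The hidden widths are at most $Cm$ and $C\sqrt{md}$, and the biases are bounded by $Cd$. In particular, $f$ has $O(d)$ neurons and $O(md)$ parameters.

(ii) The direction $v$ is the dominant feature under both definitions. It is the leading eigenvector of $W_1^\top W_1$, with eigengap at least one, and for some $\lambda\ge c$,

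$$\|G(f)-\lambda vv^\top\|_{\rm op}\le C\sqrt{\ell/m}.$$

(iii) Every unit-vector estimator $\hat v$ satisfies

$$\mathbb E(\hat v\cdot v)^2\le C\Big(\sqrt{\frac{\ell^3n}{md}}+\frac1d\Big).$$

Consequently, $\mathbb E\|\hat G-G(f)\|_{\rm op}\ge c$ for every $\hat G$ if $n\le c\,md/\ell^3$.

(iv) For ReLU, the law of $D_n$ given $v$ is within $C\sqrt n/m$ in total variation of a fixed law under which the responses are independent of the inputs.

The ReLU network approximates

$$\sin\{2\pi\Phi(v\cdot x)+2\pi\Phi(\zeta(x))\}.$$

This function depends strongly on $v\cdot x$. If $\zeta$ were fresh Gaussian noise, however, the phase would be uniform modulo $2\pi$ for every $x$. Theorem 1 says that the data cannot reveal the difference.

The parameter count is also sufficient, up to a logarithm.

**Theorem 5 (Consistency at every depth).** Fix $h$ and $K$. Let $\mathcal F$ consist of the networks in $\mathcal F_h(K)$ with at most $P$ parameters, each of absolute value at most $P$. If $P\log n\prec n$, there is an estimator $\hat f$ with

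$$\sup_{f\in\mathcal F}\mathbb E\big\{\|\hat f-f\|^2+\|G(\hat f)-G(f)\|_{\rm op}\big\}\to0.$$

Together, these results give the table in Section 1.

**Corollary 2 (Depth separation).** Fix $h$ and $K\ge C$, and let $d\to\infty$. Consider the ReLU networks in $\mathcal F_h(K)$ whose widths and absolute biases are at most $Kd$.

(i) For $h=1$, a feature-learning consistent estimator exists if and only if $d\prec n$.

(ii) For $h\ge2$, none exists if $n\le cd^2$, and one exists if $d^2\log d\prec n$.

(iii) For every $h\ge1$, uniformly consistent prediction is impossible if $n\le cd^2$, and possible if $d^2\log d\prec n$.

**Remark 1.** For tanh and sigmoid, $K^{14}d\prec n$ suffices with one hidden layer. With two hidden layers and $K\ge C$, Theorem 4 shows that $n\ge c\,d\min\{e^{cK},\,d/\log^3d\}$ is necessary. The dependence on the norm therefore changes from polynomial to at least exponential, until it reaches the parameter count up to logarithms.

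## 4 Conclusion

For spectrally bounded networks with one hidden layer, a sublinear structure is enough to learn the gradient features, and least squares with a weight constraint learns them. With a second hidden layer, the worst-case cost of feature learning is essentially that of learning the whole function. At the smaller sample size a one-sided guarantee survives at every depth: the fit may miss features, but it does not invent them.

The results assume Gaussian inputs and make no claim about computation. The lower bounds are worst-case, and say nothing about how often features are hidden in practice. Two questions remain open. One is whether the logarithm in Corollary 2 is needed. The other is whether $d\prec n$ suffices for deep tanh networks when $K$ is fixed.

# APPENDIX

## A Theoretical Proofs

### A.1 Useful Lemmas

We use three standard facts. First, if $g$ is $L$-Lipschitz, then $g(X)-\mathbb Eg(X)$ is sub-Gaussian with variance proxy $L^2$. Second, Mehler's formula states that for unit vectors $w,w'$ and square-integrable $g:\mathbb R\to\mathbb R$,

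$$\mathrm{Cov}\{g(w\cdot X),g(w'\cdot X)\}=\sum_{j\ge1}\frac{\{\mathbb Eg(Z)\mathrm{He}_j(Z)\}^2}{j!}(w\cdot w')^j.\tag{A1}$$

Third, $v^\top G(f)v=\|\partial_vf\|^2$, so

$$\|G(f)-G(g)\|_{\rm op}=\sup_{|v|=1}|\langle\partial_v(f+g),\partial_v(f-g)\rangle|.\tag{A2}$$

**Lemma A1 (Estimating a random direction).** Let $v$ be uniform on the unit sphere of a $d'$-dimensional subspace. Suppose the data have law $P_v$ given $v$, and that $\mathrm{KL}(P_v\|P_0)\le\kappa$ for all $v$ and some fixed $P_0$. Then all estimators $\hat v$ and $\tilde v$, with $|\hat v|\le1$, satisfy

$$\mathbb E(\hat v\cdot v)^2\le\frac{4\kappa+2}{d'},\qquad\mathbb E|\tilde v-v|\ge1-\frac{4\kappa+2}{d'}.$$

*Proof.* A standard Gaussian vector in the subspace equals $Rv$, with $R$ independent of $v$ and $\mathbb ER^2=d'$. For fixed $|u|\le1$, Jensen's inequality gives

$$\mathbb Ee^{d'(u\cdot v)^2/4}\le\mathbb Ee^{R^2(u\cdot v)^2/4}\le\sqrt2.\tag{A3}$$

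The Donsker–Varadhan inequality now gives $(d'/4)\mathbb E(\hat v\cdot v)^2\le\kappa+\log\sqrt2$. For the second claim, let $\hat v$ be the direction of $\tilde v$, and note that $|\tilde v-v|\ge1-(\hat v\cdot v)^2$. ∎

Write $\mathbb E_n$ for the sample average. Halfspaces are open, and we count $\emptyset$ and $\mathbb R^d$ among them.

**Lemma A2 (Uniform deviations).** Let $f$ be $L$-Lipschitz with $|\mathbb Ef|\le L$, where $L\ge1$. Let $n\ge d$ and $V=(1,Y,X)\in\mathbb R^{d+2}$.

(i) Let $\Delta=\sup_H\|(\mathbb E_n-\mathbb E)[VV^\top1_H(X)]\|_{\rm op}$, where $H$ ranges over intersections of two halfspaces. Then $\mathbb E\Delta\le CL^2\sqrt{d/n}$.

(ii) Let $0<s\le1$ and $\eta=(d/n)\log(e/s)$. As $S$ ranges over slabs of width $s$,

$$\mathbb E\sup_S|(\mathbb E_n-\mathbb E)[Y1_S(X)]|\le CL(\sqrt{s\eta}+\eta/\sqrt s).$$

*Proof.* Both families have VC dimension $O(d)$. For such a family and a fixed function $U$ of $(X,Y)$,

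$$\mathbb E\sup_H|(\mathbb E_n-\mathbb E)[U1_H]|\le C(\mathbb EU^2)^{1/2}\sqrt{d/n}\tag{A4}$$

(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). If $|U|\le b$ and $\sup_H\mathbb E[U^21_H]\le\sigma^2\le b^2$, the left side is also at most

$$C\big\{\sigma\sqrt{(d/n)\log(eb/\sigma)}+b(d/n)\log(eb/\sigma)\big\}\tag{A5}$$

(Chernozhukov et al., 2014, Corollary 5.1).

(i) For a unit vector $a$, the variable $U_a=(a\cdot V)^2$ has sub-exponential norm at most $CL^2$. Put $S_a=n\sup_H|(\mathbb E_n-\mathbb E)[U_a1_H]|$. By (A4), $\mathbb ES_a\le CL^2\sqrt{nd}$.

The $i$th Doob martingale increment of $S_a$ is bounded in absolute value by $(a\cdot V_i)^2+\mathbb EU_a$, which is independent of the earlier observations. Hence

$$\mathbb Ee^{t(S_a-\mathbb ES_a)}\le e^{Cnt^2L^4},\qquad0\le t\le c/L^2.$$

Take $t=cL^{-2}\sqrt{d/n}$ and a $1/4$-net of the sphere with at most $9^{d+2}$ points. The maximum over the net satisfies $\mathbb E\max_aS_a\le CL^2\sqrt{nd}$, and $n\Delta\le2\max_aS_a$.

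(ii) For a unit vector $u$ we have $\mathbb E[Y^2\mid u\cdot X=t]\le CL^2(1+t^2)$. Thus $\mathbb E[Y^21_S]\le\sigma^2:=CL^2s$. Put $b=\sigma/s$. Apply (A5) to $Y1\{|Y|\le b\}$. Apply (A4) to $Y1\{|Y|>b\}$, whose second moment is at most $\mathbb EY^4/b^2\le CL^2s$. ∎

**Lemma A3 (The noise layer).** Take $k=1$ and $p=\lfloor d/2\rfloor$ in (2), and let $W$ have rows $w_1,\dots,w_m$. The event $\mathcal E=\{\|W\|_{\rm op}\le C_0\}$ has probability at least $1-2e^{-d}$, for an absolute $C_0$. On $\mathcal E$, the function $\zeta$ has mean zero, belongs to $\mathcal F_1(C)$, has width at most $Cm$, and satisfies $\|\partial_u\zeta\|\le C/\sqrt m$ for all unit $u$.

*Proof.* The rows of $\sqrt pW$ are independent, isotropic and uniformly sub-Gaussian. Hence $\sqrt p\|W\|_{\rm op}\le\sqrt m+C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $t=\sqrt d$.

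The first layer of $\zeta$ consists of a fixed number of scalar multiples of $W$, and its output weights are $O(m^{-1/2})$. This gives the width and norm bounds. The mean is zero by Lemma 1.

Since $\psi'$ is odd, the vector $(\psi'(w_j\cdot X''))_j$ is centered. By (A1), its covariance is a nonnegative combination of Hadamard powers of $WW^\top$, with total weight $\mathbb E\psi'(Z)^2$. Hadamard multiplication by a correlation matrix does not increase the operator norm. The covariance therefore has norm at most $C$, and $\|\partial_u\zeta\|^2\le C\|W\|_{\rm op}^2/m$. ∎

**Lemma A4 (A ReLU one-time pad).** Let $F(t,z)=\sin\{2\pi\Phi(t)+2\pi\Phi(z)\}$. For every integer $J\ge2$ there is a function

$$F_J(u)=c_0+\sum_{1\le i\le CJ^2}c_i(\omega_i\cdot u-s_i)_+,\qquad u\in\mathbb R^2,$$

with $|\omega_i|=1$, $|s_i|\le J$ and $\sum_{i\ge0}|c_i|\le C$, such that

$$|F(u)-F_J(u)|\le C(1+|u|)^4/J^2.$$

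The local Lipschitz constant of $F-F_J$ at $u$ is at most $C(1+|u|)^4/J$.

*Proof.* Both $\sin2\pi\Phi$ and $\cos2\pi\Phi-1$ are Schwartz functions. Thus $F(t,z)=\sin2\pi\Phi(t)+\sin2\pi\Phi(z)+F_0(t,z)$ with $F_0$ Schwartz. With $\omega_\theta=(\cos\theta,\sin\theta)$, Fourier inversion in polar coordinates gives

$$F_0(u)=\int_0^{2\pi}g_\theta(\omega_\theta\cdot u)\,d\theta,\qquad g_\theta(s)=\frac1{4\pi^2}\mathrm{Re}\int_0^\infty r\hat F_0(r\omega_\theta)e^{irs}\,dr.$$

All partial derivatives of $g_\theta(s)$ in $(\theta,s)$ are bounded. Two integrations by parts give $|g_\theta''(s)|\le C/(1+s^2)$.

Replace the periodic $\theta$-integral by its Riemann sum at $J$ equally spaced points. The error in both value and gradient is at most $C(1+|u|)^2/J^2$. It remains to approximate $J+2$ ridge functions of bounded total weight, whose profiles satisfy $|g|+|g'|\le C$ and $|g''(s)|\le C/(1+s^2)$.

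Interpolate each profile linearly at the knots $\tan(\pi j/2J)$, $|j|<J$, and extend it by constants. Adjacent knots around $s$ are at most $C(1+s^2)/J$ apart, and the extreme knots have magnitude between $cJ$ and $J$. The errors in value and slope are therefore at most $C(1+|s|)^4/J^2$ and $C(1+|s|)^2/J$ on the whole line.

The ReLU coefficients of the interpolant are its changes of slope. Their absolute sum is at most $2\sup|g'|+\int|g''|\le C$. ∎

**Lemma A5 (Continuity of features).** For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,h,K$, such that $f,g\in\mathcal F_h(K)$ and $\|f-g\|\le\delta$ imply $\|G(f)-G(g)\|_{\rm op}\le\varepsilon$.

*Proof.* Constants may depend on $h$ and $K$. For a Lipschitz curve $z$ on $[0,1]$, let $\mathcal D_N(z)$ be the squared $L^2$ distance from $\dot z$ to the functions that are constant on each of $N$ equal subintervals.

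We claim that for every $\eta>0$ there is $N$ such that $\mathcal D_N(t\mapsto f(x+tv))\le\eta$ for all $f\in\mathcal F_h(K)$, all $x$, and all unit $v$. Along this segment, $|\dot z_l|\le C$ in every layer. For tanh and sigmoid, the inequality $|\ddot z_{l+1}|\le K(|\ddot z_l|+|\dot z_l|^2)$ proves the claim.

For ReLU, take one coordinate $u$ of $z_l$ and one subinterval $I$. Let $\bar u$ be its chord on $I$, with slope $a$, and put $\beta=\|\dot u-a\|_{L^2(I)}$. Then $|u-\bar u|\le|I|^{1/2}\beta$. If $a\ne0$, the indicators $1\{u>0\}$ and $1\{\bar u>0\}$ differ on a set of length at most $2|I|^{1/2}\beta/|a|$. For every $a$, therefore,

$$\|(u_+)'-a1\{\bar u>0\}\|_{L^2(I)}^2\le2\beta^2+4|a||I|^{1/2}\beta.$$

Divide $I$ into $N$ equal parts. The function $a1\{\bar u>0\}$ is constant on all but at most one part, which contributes a squared error of at most $a^2|I|/N$. Summing over coordinates and intervals with Cauchy–Schwarz gives

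$$\mathcal D_{N^2}(z_{l+1})\le C\big\{\mathcal D_N(z_l)^{1/2}+1/N\big\}.$$

Since $\mathcal D_N(z_1)=0$, iteration proves the claim.

Now put $r=f-g$. Applying the claim to $f$ and $g$ gives

$$\int_0^1\mathbb E\{\partial_vr(X+tv)\}^2dt\le4\eta+4N^2\sup_{0\le t\le1}\mathbb Er(X+tv)^2.$$

For $U\ge0$ and $|t|\le1$, a change of measure and Cauchy–Schwarz give $\mathbb EU(X+tv)\le C\|U\|$. We use this twice. First, since $\mathbb Er^6\le C$,

$$\mathbb Er(X+tv)^2\le C(\mathbb Er^4)^{1/2}\le C\|r\|^{1/2}.$$

Second, since $\partial_vr$ is bounded, the reverse shift gives $\|\partial_vr\|^4\le C\,\mathbb E\{\partial_vr(X+tv)\}^2$. Thus $\|\partial_vr\|^4\le C(\eta+N^2\|r\|^{1/2})$. Choose $\eta$, then $\delta$, and apply (A2). ∎

### A.2 Proof of Lemma 1

Let $\mathcal S$ be the vector space of bounded even functions on $\mathbb R$ computed by finite one-hidden-layer networks. Each indicator $1_{[-b,b]}$ is a bounded almost-everywhere limit of members of $\mathcal S$. For ReLU, use trapezoids. For tanh and sigmoid, use $\{\tanh\beta(z+b)-\tanh\beta(z-b)\}/2$ with $\beta\to\infty$. Hence $\mathcal S$ is dense among the even functions in $L^4(N(0,1))$.

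Let $E_0$ consist of the even $L^4$ functions orthogonal to $1$, $\mathrm{He}_2$ and $\mathrm{He}_4$. This subspace is closed and has finite codimension among the even functions, so $\mathcal S\cap E_0$ is dense in it.

The quadratic form $g\mapsto\mathbb E[g(Z)^2(Z^2-1)]$ is continuous on $E_0$. It is negative on nonzero functions supported in $[-1,1]$, and positive on those supported outside. Both kinds occur in $E_0$, because only three linear conditions are imposed.

The form therefore takes both signs on $\mathcal S\cap E_0$. Two elements with opposite signs are linearly independent, so the form vanishes at a nonzero point of the segment joining them. Normalize that point to obtain $\psi$. ∎

### A.3 Proof of Theorem 1

**Part (i).** We may assume that $A^6n\le c\,mp$ for a small $c$, since otherwise the bound is trivial. Put $\theta=A^2/m$. Then $1/p\le\theta\le1$ and $n\theta\le cp$.

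*Step 1: one block at a time.* Replace the $km$ projections $w_{ij}\cdot X''$ by fresh normal variables, one block at a time. In a given replacement, condition on the other directions still in use. Also reveal, for each observation, the vector $U$ of fresh variables already introduced. These operations can only increase the total variation distance, averaged over the conditioning.

We then compare two experiments with observations $(X,U,Y)$ and $Y=\mu_{X,U}(a)+e$.

- In the first, $a=\psi(w\cdot X'')$, with one uniform $w$ shared by all observations.
- In the second, $a=\psi(Z)$, with $Z$ fresh for each observation.

The function $\mu=\mu_{X,U}$ does not involve $w$, and satisfies $|\mu^{(j)}|\le\theta^{j/2}$ for $1\le j\le3$.

Let $\mathbb E_0$ refer to the second experiment. Define

$$\bar q(y)=\mathbb E_Z\varphi\{y-\mu(\psi(Z))\},\qquad R(a)=\frac{\varphi(Y-\mu(a))}{\bar q(Y)}.$$

The likelihood ratio of one observation given $w$ is $R_w=R(\psi(w\cdot X''))$. For independent uniform $w,w'$, the usual second-moment identity (Ingster and Suslina, 2003) reads

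$$\chi^2=\mathbb E\{1+\mathcal K(w,w')\}^n-1,\qquad\mathcal K(w,w')=\mathbb E_0[(R_w-1)(R_{w'}-1)].$$

*Step 2: domination by an invariant kernel.* The kernel $\mathcal K$ need not be rotation invariant, because $\mu$ depends on $X$. We dominate it in the positive semidefinite order.

Let $\beta=\sup|\psi|$, fix $|a|\le\beta$, and put $u=y-\mu(a)$. For $1\le j\le3$,

$$|\partial_a^j\varphi(y-\mu(a))|\le C\theta^{j/2}(1+|u|)^3\varphi(u).$$

Also $\bar q(y)\ge c\,\varphi(u)e^{-C|u|}$, because $\mu$ varies by at most $2\beta$ on $[-\beta,\beta]$. Hence

$$\mathbb E_0[R^{(j)}(a)^2\mid X,U]\le C\theta^j.\tag{A6}$$

Taylor's formula gives

$$R(a)=R(0)+R'(0)a+\tfrac12R''(0)a^2+\int_{-\beta}^\beta R'''(t)\tau_t(a)\,dt,$$

where $\tau_t(a)=(a-t)_+^2/2$ for $t\ge0$ and $\tau_t(a)=-(t-a)_+^2/2$ for $t<0$.

For bounded $g$, put $[g]_w=g(w\cdot X'')-\mathbb Eg(Z)$ and $\mathcal K_g(w,w')=\mathbb E([g]_w[g]_{w'})$. Since $\mathbb E_ZR(\psi(Z))=1$,

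$$R_w-1=R'(0)[\psi]_w+\tfrac12R''(0)[\psi^2]_w+\int_{-\beta}^\beta R'''(t)[\tau_t\circ\psi]_w\,dt.$$

Take any finite linear combination of this identity over different $w$. Square it, apply Cauchy–Schwarz, and integrate out $Y$ using (A6). The brackets depend only on $X$, so this proves

$$0\preceq\mathcal K\preceq\bar{\mathcal K}:=C\Big(\theta\mathcal K_\psi+\theta^2\mathcal K_{\psi^2}+\theta^3\int_{-\beta}^\beta\mathcal K_{\tau_t\circ\psi}\,dt\Big).$$

By the Schur product theorem, the pointwise powers satisfy $\mathcal K^j\preceq\bar{\mathcal K}^j$ for all $j\ge1$. A bounded positive semidefinite kernel has nonnegative mean at independent, identically distributed arguments. Expanding the $n$th power therefore gives

$$\chi^2\le\mathbb E\{1+\bar{\mathcal K}(w,w')\}^n-1.$$

*Step 3: the invariant kernel is small.* Put $\rho=w\cdot w'$. The functions $\psi$, $\psi^2$ and $\tau_t\circ\psi$ are even and uniformly bounded. By (A1) and Lemma 1,

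$$0\le n\bar{\mathcal K}\le S:=Cn(\theta\rho^6+\theta^2\rho^4+\theta^3\rho^2)\le p\rho^2/8.$$

The last inequality uses $n\theta\le cp$. By (A3), $\mathbb Ee^{2S}\le\sqrt2$ and $\mathbb E\rho^{2j}\le Cp^{-j}$ for $j\le6$. Consequently,

$$\chi^2\le\mathbb E[Se^S]\le C(\mathbb ES^2)^{1/2}\le Cn\Big(\frac\theta{p^3}+\frac{\theta^2}{p^2}+\frac{\theta^3}p\Big)\le\frac{Cn\theta^3}p.$$

Each replacement thus costs at most $CA^3\sqrt{n/(m^3p)}$ in total variation. Summing over the $km$ replacements proves (i).

**Part (ii).** Let $q_*(y\mid x)$ and $q(y\mid x)$ be the conditional densities under $Q_*$ and $Q$. Pair consecutive terms of each noise sum. Each pair has the law of $\{\psi(Z)-\psi(Z')\}/\sqrt m$, whose first three moments match those of $N(0,2/m)$.

Since $F$ is bounded, $|\partial_{z_i}^4\varphi(y-F(x,z))|\le CA^4\varphi(y)e^{C|y|}$. Lindeberg replacement of the $km/2$ pairs gives

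$$|q_*(y\mid x)-q(y\mid x)|\le\frac{CkA^4}m\varphi(y)e^{C|y|}.\tag{A7}$$

Also $q(y\mid x)\ge c\,\varphi(y)e^{-C|y|}$. Hence $\mathrm{KL}(Q_*\|Q)\le\chi^2(Q_*\|Q)\le Ck^2A^8/m^2$. Pinsker's inequality, part (i) and $m\le p$ give the last assertion. ∎

### A.4 Proof of Corollary 1

Take $p=\lfloor d/2\rfloor$ and the largest even $m\le p$. Let $f=\zeta$, with $W$ conditioned on $\mathcal E$. Add a test observation, and set $S=\cos\{Y_{n+1}-\hat f(X_{n+1})\}$. Integrating out its noise gives

$$\mathbb ES\ge e^{-1/2}\big(1-\tfrac12\mathbb E\|\hat f-f\|^2\big).$$

Apply Theorem 1(i) with $F(x,z)=z$. The law of the $n+1$ observations is within $\varepsilon=C\sqrt{n+1}/d+2e^{-d}$ of $Q_*^{\otimes(n+1)}$.

Under the latter law, $Y_{n+1}$ is independent of $\hat f(X_{n+1})$. By the central limit theorem, its characteristic function at one tends to $e^{-1}$. The mean of $S$ under that law is therefore at most $0.7e^{-1/2}$ for large $d$. It follows that $\mathbb E\|\hat f-f\|^2\ge0.6-C\varepsilon\ge1/2$. ∎

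### A.5 Proof of Proposition 1

Let $v$ be uniform on the unit sphere of $\mathrm{span}(e_{m+1},\dots,e_d)$, and set

$$f_v(x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\Psi\Big(x_j+\frac{v\cdot x}{\sqrt m}\Big).$$

Then $W_1W_1^\top=I_m+\mathbf 1\mathbf 1^\top/m$. The leading eigenvector of $W_1^\top W_1$ is $u=(v+m^{-1/2}\sum_{j\le m}e_j)/\sqrt2$.

Let $f_0$ be the same network with $v=0$. Given $v\cdot X$, the summands of $f_v-f_0$ are independent and their means cancel. Hence $\|f_v-f_0\|^2\le1/m$. The same cancellation gives $\mathbb Ef_v=0$.

Lemma A1 applies with $\kappa=n/(2m)$ and $d'\ge d/2$. The claim follows from $|\hat u\cdot u|\le(1+|\hat u\cdot v|)/\sqrt2$. For uniform inputs on the cube, replace $v\cdot x$ by $v\cdot(x-\mathbf 1/2)$. ∎

### A.6 Proof of Lemma 2

Write $f=a_0+\sum_ja_j\Psi(w_j\cdot x+b_j)$. Then $|w_j|\le K$, and

$$\partial_vf=\sum_ja_j(w_j\cdot v)\Psi'(w_j\cdot x+b_j),\qquad\sum_j|a_j(w_j\cdot v)|\le|a|\,|W_1v|\le K^2.\tag{A8}$$

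The same holds for $g$. Substitute both expansions into the first factor of (A2). ∎

### A.7 Proof of Theorem 2

**Upper bound.** We construct estimates $\hat T_{v,w,b}$ such that

$$\mathbb E\sup_{v,w,b}|\hat T_{v,w,b}-T_{v,w,b}(f)|\le CK^5r_n.\tag{A9}$$

Then choose $\hat f\in\mathcal F_1(K)$ to minimize $\sup|\hat T_{v,w,b}-T_{v,w,b}(\hat f)|$ up to $1/n$. The triangle inequality and Lemma 2 give the required bound for $\hat G=G(\hat f)$. We use Lemma A2 with $L=K^2$.

For tanh and sigmoid, Gaussian integration by parts gives

$$T_{v,w,b}(f)=\mathbb E\big[Y\{(v\cdot X)\Psi'(w\cdot X+b)-(v\cdot w)\Psi''(w\cdot X+b)\}\big].$$

Let $\hat T$ be the corresponding sample average. Both $\Psi'$ and $\Psi''$ are signed mixtures of indicators $1\{z>t\}$, with bounded total mass. The error is therefore at most $CK\Delta$, which proves (A9).

For ReLU and $w\ne0$, the function $\Psi'(w\cdot x+b)$ is the indicator of $H=\{u\cdot x>t\}$ for a unit vector $u$. Integration by parts gives

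$$T_{v,w,b}(f)=\mathbb E[Y(v\cdot X)1_H]-(u\cdot v)\mu_u(t),\qquad\mu_u(t)=\varphi(t)\mathbb E[f(X)\mid u\cdot X=t].$$

For $w=0$, the set $H$ is empty or all of $\mathbb R^d$, and the second term is absent.

Estimate the first term by its sample average, with error at most $\Delta$. Estimate $\mu_u(t)$ by $s^{-1}\mathbb E_n[Y1\{t<u\cdot X<t+s\}]$, where $s=r_n\le1$. The function $\mu_u$ is $CL$-Lipschitz, so the bias is at most $CLs$. In Lemma A2(ii) we have $\eta\le s^3$, so the expected uniform deviation is also at most $CLs$. This proves (A9).

**Lower bound for tanh and sigmoid.** Let $v$ be a uniform unit vector orthogonal to $e_1$. Put

$$\varepsilon^2=\frac d{100n},\qquad u=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon v,\qquad f(x)=\Psi(u\cdot x).$$

Then $G(f)=\lambda uu^\top$, with $\lambda=\mathbb E\Psi'(Z)^2$. The divergence from the data of the target $\Psi(\sqrt{1-\varepsilon^2}\,x_1)$ is at most $n\varepsilon^2/2=d/200$.

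The component of $G(f)e_1$ orthogonal to $e_1$ is $\lambda\varepsilon\sqrt{1-\varepsilon^2}\,v$. The second part of Lemma A1 thus gives $\mathbb E\|\hat G-G(f)\|_{\rm op}\ge c\varepsilon$.

**Lower bound for ReLU.** Let $v$ and $w$ be independent uniform unit vectors in two disjoint blocks of $d'=\lfloor(d-1)/2\rfloor$ coordinates, neither containing the first coordinate. Put

$$u=\frac{e_1+v+w}{\sqrt3},\qquad f_u(x)=(s-|u\cdot x|)_+,\qquad s=c_1r_n,$$

where $c_1$ is small. This network has three hidden neurons and belongs to $\mathcal F_1(3)$. Its feature matrix is $\lambda uu^\top$, with $\lambda=\Pr(|Z|<s)\ge s/3$.

Let $P_v$ be the law of the data after averaging over $w$, and let $P_0$ correspond to $f=0$. Form $u'$ from the same $v$ and an independent copy $w'$. Since $0\le f_u\le1$,

$$1+\chi^2(P_v\|P_0)=\mathbb E_{w,w'}\big[\mathbb E_Xe^{f_u(X)f_{u'}(X)}\big]^n\le\mathbb E_{w,w'}e^{2n\langle f_u,f_{u'}\rangle}.$$

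We have $u\cdot u'>0$, so $1-(u\cdot u')^2\ge|w-w'|^2/6$. Conditioning on $u\cdot X$ gives

$$\langle f_u,f_{u'}\rangle\le s^3\min\{1,\,3s/|w-w'|\}.$$

The spherical cap $\{|w-w'|\le\sqrt s\}$ has probability at most $s^{(d'-1)/2}$. Hence

$$1+\chi^2(P_v\|P_0)\le e^{6ns^{7/2}}+s^{(d'-1)/2}e^{2ns^3}.$$

The definition of $s$ gives $ns^3\le Cc_1^3d\log(1/s)$. For small $c_1$, the first term is at most $e^{d/1000}$ and the second is at most one. Thus $\mathrm{KL}(P_v\|P_0)\le d/1000+\log2$.

The component of $G(f_u)e_1$ in the block of $v$ is $\lambda v/3$. Lemma A1 gives $\mathbb E\|\hat G-G(f_u)\|_{\rm op}\ge cs$. ∎

### A.8 Proof of Theorem 3

Constants may depend on $L$ and $K$. Call

$$\alpha_{u,b}(x)=(u\cdot x+b)_+-b_+,\qquad|u|\le1,$$

an *atom*. Every atom has $L^2$ norm at most one. Let $\mathcal C_B$ be the $L^2$ closure of the functions $a_0+\sum_{j\ge1}a_j\alpha_j$ with finitely many atoms and $\sum_{j\ge1}|a_j|\le B$. This set is convex and symmetric, and its members are $B$-Lipschitz. By homogeneity of ReLU, class (3) consists of those combinations with at most $M$ atoms.

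Let $f_B$ be the projection of $f$ onto $\mathcal C_B$, and put $r=f-f_B$. Then $\mathbb Er=0$, $\|r\|\le L$, and

$$\langle r,g-f_B\rangle\le0\qquad\text{for all }g\in\mathcal C_B.\tag{A10}$$

*Step 1: projection reduces every directional derivative.* This step is an instance of the invariance criterion of Ouhabaz (1996). Consider the Ornstein–Uhlenbeck semigroup in a unit direction $v$,

$$O_tg(x)=\mathbb E_Z\,g\big(x-(1-e^{-t})(v\cdot x)v+\sqrt{1-e^{-2t}}\,Zv\big).$$

It maps an atom to a constant plus an average of atoms, so it preserves $\mathcal C_B$. By (A10), $\langle r,f_B-O_tf_B\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle\partial_vr,\partial_vf_B\rangle\ge0$. Therefore

$$\|\partial_vf_B\|^2+\|\partial_vr\|^2\le\|\partial_vf\|^2,\qquad\|\partial_vr\|^2\le\langle\partial_vr,\partial_vf\rangle.\tag{A11}$$

*Step 2: smoothing a halfspace.* Let $H=\{u\cdot x>b\}$ with $|u|=1$, and let $0<s\le1$. Put $\Phi_s(x)=\Phi\{(u\cdot x-b)/s\}$ and $\tau=(v\cdot x)\Phi_s-\partial_v\Phi_s$. Since $\|1_H-\Phi_s\|\le C\sqrt s$, integration by parts gives, for Lipschitz $g$,

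$$|\langle1_H,\partial_vg\rangle|\le C\sqrt s\,\|\partial_vg\|+|\langle g,\tau\rangle|.\tag{A12}$$

Here $\mathbb E\tau=0$ and $\|\tau\|\le C/\sqrt s$. Bounds that are uniform in $b$ also cover $H=\mathbb R^d$, by taking a limit.

Moreover, $\tau$ lies within $L^2$ distance $Cs$ of $\mathcal C_{C/s^2}$. To see this, let $R(z)=\mathbb E(z+sZ)_+$, so that $R'(z)=\Phi(z/s)$. The function

$$s^{-2}\big[R\{(u+s^2v)\cdot x-b\}-R(u\cdot x-b)\big]$$

belongs to $\mathcal C_{3/s^2}$ and differs from $(v\cdot x)\Phi_s$ by at most $s(v\cdot x)^2$. Also $\partial_v\Phi_s=(u\cdot v)R''(u\cdot x-b)$, where $R''(z)=\int R^{(4)}(t)(z-t)_+dt$ and $\int|R^{(4)}|\le C/s^2$.

*Step 3: the fit is close to $f_B$.* Put $\varepsilon_n=\sqrt{d/n}+1/M$. Each atom has the representation

$$\alpha_{u,b}(x)=\int_0^1(u\cdot x)1\{t\,u\cdot x+b>0\}\,dt.$$

Up to its intercept, $Y-g(X)$ is therefore a signed mixture of functions $(a\cdot V)1_H$, with $|a|\le1$, $H$ a halfspace, and total mass at most $1+B$. By Lemma A2(i), uniformly over class (3), its sample variance differs from its population variance by at most

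$$CB^2(\Delta+\Delta^2)=O_p(B^2\varepsilon_n).$$

Since the intercept is free, $\hat f$ minimizes this sample variance up to $1/n$. Sampling $M$ atoms from finite combinations that approach $f_B$, as in Maurey's argument (Barron, 1993), gives

$$\inf_{g\text{ in }(3)}\mathrm{Var}(f-g)\le\mathrm{Var}(r)+B^2/M.$$

Together with (A10), these bounds yield

$$\mathrm{Var}(\hat f-f_B)\le\mathrm{Var}(f-\hat f)-\mathrm{Var}(r)=O_p(B^2\varepsilon_n).$$

Let $g=\hat f-f_B\in\mathcal C_{2B}$. Its derivative $\partial_vg$ is a weak $L^2$ limit of combinations of halfspace indicators with total mass at most $2B$. Applying (A12) with $s=\sqrt{\varepsilon_n}$ gives, uniformly in $v$,

$$\|\partial_vg\|^2\le2B\sup_H|\langle1_H,\partial_vg\rangle|\le CB\Big(B\sqrt s+\sqrt{\mathrm{Var}(g)/s}\Big)=O_p(B^2\varepsilon_n^{1/4})=o_p(1).$$

By (A11), $\|\partial_vf_B\|\le L$ and $G(f_B)\preceq G(f)$. Equation (A2) now gives $\|G(\hat f)-G(f_B)\|_{\rm op}=o_p(1)$, which proves (i).

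*Step 4: no feature of a shallow target is lost.* By (A10) and symmetry,

$$\sup_{g\in\mathcal C_B}|\langle r,g\rangle|\le\langle r,f_B\rangle=\langle r,f-\mathbb Ef\rangle-\|r\|^2\le L^2/4.$$

Step 2 then gives $|\langle r,\tau\rangle|\le C\{s+1/(Bs^2)\}$.

If $f\in\mathcal F_1(K)$, then (A8) shows that $\partial_vf$ is a mixture of halfspace indicators with total mass at most $2K^2$. By (A11) and (A12),

$$\|\partial_vr\|^2\le2K^2\sup_H|\langle1_H,\partial_vr\rangle|\le C\Big(\sqrt s+\frac1{Bs^2}\Big).$$

With $s=B^{-2/5}$, the right side is $O(B^{-1/5})$. By (A2), $\|G(f_B)-G(f)\|_{\rm op}\to0$, which proves (ii). ∎

### A.9 Proof of Theorem 4

Let $p=\lfloor d/2\rfloor$ and $k=1$, and draw $W$ conditioned on the event $\mathcal E$ of Lemma A3. Independently, draw a uniform unit vector $v$ supported on the block $x'$, and put $t=v\cdot x$. Given $(v,W)$, the variable $t$ is standard normal and independent of $\zeta$.

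In every case, the first layer consists of the neurons of $\zeta$ and one or two neurons with weights $\pm C_1v$. Then $W_1^\top W_1$ is block diagonal. One block is a multiple of $vv^\top$ with norm at least $C_1^2$, and the other has norm at most $C$. Fix $C_1$ large enough to give the eigengap in (ii).

Suppose $|\partial_tF|\le C$ and $|\partial_zF|\le A\le\sqrt m$, and let $f^\circ=F(t,\zeta)$. Then $\partial_uf^\circ=(u\cdot v)\partial_tF+\partial_zF\,\partial_u\zeta$. By Lemma A3,

$$\|G(f^\circ)-\lambda vv^\top\|_{\rm op}\le\frac{CA}{\sqrt m},\qquad\lambda=\mathbb E_X\{\partial_tF(t,\zeta)\}^2.\tag{A13}$$

**Case 1: ReLU.** Take $F$ from Lemma A4, for which $A=C$. For every $z$,

$$\mathbb E\{\partial_tF(Z,z)\}^2=4\pi^2\,\mathbb E\big[\varphi(Z)^2\cos^2\{2\pi\Phi(Z)+2\pi\Phi(z)\}\big]\ge c,$$

because this expectation is a positive, continuous and periodic function of the phase $2\pi\Phi(z)$. Thus $\lambda\ge c$.

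Let $J=\lceil(md)^{1/4}\rceil$ and $f=F_J(t,\zeta)$. The pair $(t,\zeta)$ is a linear function of the first-layer outputs, with operator norm at most $C$. Write each term of $F_J$ as

$$\pm\sqrt{|c_i|}\,\big(\sqrt{|c_i|}\,(\omega_i\cdot u-s_i)\big)_+.$$

Then $W_2$ and $W_3$ have bounded norms, and the second hidden layer has at most $C\sqrt{md}$ neurons. The variables $t$ and $\zeta$ have bounded moments and bounded gradients, so Lemma A4 gives

$$\|f-f^\circ\|\le\frac C{\sqrt{md}},\qquad\sup_{|u|=1}\|\partial_u(f-f^\circ)\|\le\frac CJ\le\frac C{\sqrt m}.$$

Together with (A2) and (A13), this proves (i) and (ii).

Let $P_v$ be the law of $D_n$ given $v$. Replacing $f$ by $f^\circ$ costs at most $C\sqrt{n/(md)}$ in total variation, by Pinsker's inequality. Removing the conditioning on $\mathcal E$ costs at most $2e^{-d}$. Theorem 1(i) then gives

$$\mathrm{TV}(P_v,Q_{*,v}^{\otimes n})\le C\sqrt{\frac{\ell^3n}{md}}+2e^{-d},\tag{A14}$$

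where $Q_{*,v}$ is the law $Q_*$ for the function $F(v\cdot x,z)$.

For every $t$, the variable $F(t,Z)$ has the law of $\sin2\pi U$, with $U$ uniform on $[0,1]$. The Gaussian-noise law $Q$ is therefore a fixed law $Q_0$ under which $Y$ is independent of $X$. By Theorem 1(ii),

$$\mathrm{KL}(Q_{*,v}\|Q_0)\le C\ell^4/m^2.\tag{A15}$$

Equations (A14) and (A15), with Pinsker's inequality, prove (iv).

**Case 2: tanh and sigmoid.** The identity $\tanh z=2\,\mathrm{sigmoid}(2z)-1$ reduces the sigmoid case to tanh, at the cost of constant factors in the stated bounds. Define

$$\Lambda_N(z)=\sum_{|j|\le N}\{\tanh(z-2j)-\tanh(z-2j-1)\},\qquad\Lambda=\Lambda_\infty.$$

These functions and their first four derivatives are bounded uniformly in $N$. For $|z|\le N$,

$$|\Lambda(z)-\Lambda_N(z)|+|\Lambda'(z)-\Lambda_N'(z)|\le Ce^{-2N}.\tag{A16}$$

The function $\Lambda$ is analytic and 2-periodic. It is the periodization of $\mathrm{sech}^2*1_{[0,1]}$, whose Fourier transform does not vanish at frequency $\pi$. Hence $\Lambda$ is not constant.

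Put $N=\lceil3\ell\rceil+1$ and

$$F(t,z)=\Lambda_N\big(\tanh(C_1t)+\sqrt\ell\,z\big),\qquad f=F(t,\zeta).$$

This is a tanh network with two hidden layers. The second has $O(\ell)$ neurons, each with incoming weights of norm $O(\sqrt\ell)$. Thus $f\in\mathcal F_2(C\ell)$, and (i) holds. We may take $A=C\sqrt\ell$, which is at most $\sqrt m$ for large $m$.

The quantity $\mathbb E\{\Lambda'(\tanh(C_1Z)+b)\,C_1\mathrm{sech}^2(C_1Z)\}^2$ is positive for every $b$, by analyticity. It is continuous and periodic in $b$, so it is at least $c$. For large $m$, Chebyshev's inequality gives $\Pr(\sqrt\ell|\zeta|\le N-1)\ge1/2$. By (A16), $\lambda\ge c$, and (A13) proves (ii). Theorem 1(i) again gives (A14).

Let $Q_0$ be the law under which $Y=\Lambda(U)+e$ is independent of $X$, with $U$ uniform on $[0,2]$. Write $q_0$ for the density of this response. The wrapped Gaussian $\sqrt\ell Z$ modulo 2 has Fourier coefficients $e^{-\pi^2j^2\ell/2}$, so its density is within $C/m$ of uniform. Also $\Pr(\sqrt\ell|Z|>N-1)\le2/m$. With (A16), these facts give

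$$|q(y\mid x)-q_0(y)|\le Cm^{-1}\varphi(y)e^{C|y|}.$$

Combining this with (A7) and $q_0(y)\ge c\,\varphi(y)e^{-C|y|}$ proves (A15) in this case too.

**Proof of (iii).** By (A15), Lemma A1 applies to the laws $Q_{*,v}^{\otimes n}$ with $\kappa=Cn\ell^4/m^2$ and $d'\ge d/2$. Since $(\hat v\cdot v)^2\le1$, equation (A14) transfers the bound to the actual data:

$$\mathbb E(\hat v\cdot v)^2\le C\Big(\sqrt{\frac{\ell^3n}{md}}+\frac{\ell^4n}{m^2d}+\frac1d\Big).$$

As $\ell\le m$, the middle term is at most the square of the first. It can therefore be dropped after enlarging $C$.

Finally, we may assume that $\hat G$ is symmetric. Its leading eigenvector $\hat v$ satisfies

$$\lambda\{1-(\hat v\cdot v)^2\}\le2\|\hat G-\lambda vv^\top\|_{\rm op}.$$

Together with (ii), this gives the last assertion of (iii). ∎

### A.10 Proof of Theorem 5

Constants may depend on $h$ and $K$. There are at most $P^h$ architectures. For each, the map from the parameters to $f\in L^2$ is $P^C$-Lipschitz in the supremum norm on $[-P,P]^P$. Since $P\le n$ for large $n$, the class has a $1/n$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le CP\log n$.

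Let $\hat f$ minimize the squared training error over $\mathcal N$. The variables $\{Y-g(X)\}^2$, for $g\in\mathcal N$, have uniformly bounded sub-exponential norms. Bernstein's inequality and a union bound give

$$\mathbb E\|\hat f-f\|^2\le n^{-2}+C\sqrt{P\log n/n}\to0,$$

uniformly in $f$. The claim for the features follows from Lemma A5 and the boundedness of $G$ on $\mathcal F_h(K)$. ∎

### A.11 Proof of Corollary 2

Part (i) follows from Theorem 2 and the monotonicity of the minimax risk in $n$. The positive assertions of (ii) and (iii) follow from Theorem 5 with $P=O(d^2)$, because $d^2\log d\prec n$ implies $d^2\log n\prec n$.

The negative assertions follow from Theorem 4, with the largest even $m\le d/2$, and from Corollary 1. To extend those examples to greater depth, compute $(f_+,(-f)_+)$ in the next hidden layer and copy this pair through the remaining ones. The output is their difference, and all spectral norms remain bounded by an absolute constant. ∎
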